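# On the Universality of BDeu and the Limits of Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for score-based Bayesian network structure learning (BNSL) usually start by listing the potentially optimal parent sets of each variable. Under the Bayesian Information Criterion (BIC), pruning builds these lists in quasi-polynomial time. Successively tighter upper bounds have sought comparable savings under the Bayesian Dirichlet equivalent uniform (BDeu) score. We prove that BDeu is universal: for every fixed equivalent sample size, arbitrary local scores can be reproduced, up to scale and any desired error, by binary data with a few extra variables. The number of records is polynomial, and the number of extra variables logarithmic, in the unary description length of the scores. Under the randomised strong exponential time hypothesis, it follows that deciding whether the optimal network has any arc takes time $2^{(1-o(1))n}$ on $n$ variables and polynomially many records. No pruning rule can then improve the exponent of exhaustive search, even on data where only the empty parent sets are worth keeping. We also show that deciding exactly what can be pruned is harder than BNSL itself, unless the polynomial hierarchy collapses.

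## 1 Introduction

A Bayesian network [19] represents a joint distribution by a directed acyclic graph (DAG), together with a conditional distribution for each variable given its parents. In score-based Bayesian network structure learning (BNSL), the DAG is chosen to maximise a function of the data. We study the *Bayesian Dirichlet equivalent uniform* (BDeu) score [2, 11], a log marginal likelihood whose only parameter is the equivalent sample size. Given $N$ records on a set $X$ of $n$ variables, a DAG with parent sets $T_i$ has score
$$\mathrm{BDeu}(\mathcal G)=\sum_{i\in X}\mathrm{LBDeu}(i,T_i).$$

Most exact solvers work in two stages:

1. **Candidate Parent Set Identification** lists the parent sets that each variable might need.
2. **Structure Optimisation** finds the best acyclic selection from these lists.

Without any pruning, dynamic programming completes both stages in time $2^n\,\mathrm{poly}(n,N)$ [20]. Under BIC, the first stage only has to examine sets of size $O(\log N)$ [8]. Under BDeu, pruning relies on data-dependent upper bounds, such as that of de Campos and Ji [8]. Correia, Cussens and de Campos [6] tightened it considerably and conjectured that further tightening is possible. These bounds carry no guarantee on how much is pruned. Does BDeu have enough structure for some bound to provide one?

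Known hardness results do not answer this question. Chickering's NP-completeness proof [3] encodes the instance in a purpose-built prior. Other proofs concern the large-sample limit [4] or restricted graphs [16]. Koivisto [15] proved that choosing one parent set from explicit data is LOGSNP-hard for BIC and NP-complete for normalised maximum likelihood. Finer lower bounds [9, 17] let the reduction choose the local scores freely. Closest to our running-time bound is the work of Harviainen, Rychkova and Koivisto [10], who show in that setting that the base 2 is optimal under the strong exponential time hypothesis (SETH). Such results leave open whether scores computed from data are easier, which is the premise of pruning.

We show that BDeu can imitate freely chosen scores. This universality theorem is unconditional, and it prescribes the lists of potentially optimal parent sets exactly. Under SETH, it implies that dynamic programming has the optimal exponent for learning from data with BDeu. It also implies that exhaustive parent set search is essentially optimal under superlogarithmic in-degree limits. To our knowledge, these are the first tight exponents for learning from explicit data with BDeu. The results concern the worst case, and the main construction is randomised.

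Section 2 fixes notation, and Section 3 recalls the known pruning rules and describes the scores to be imitated. Section 4 shows that random records neutralise all small parent sets. Section 5 shows that repeated records control the large ones. Section 6 combines them into the universality theorem, Section 7 derives the limits on pruning, and Section 8 concludes.

## 2 Definitions and Notation

All variables are binary, and $\log$ is to base 2. The equivalent sample size is an arbitrary fixed rational $\alpha>0$, on which constants in $O(\cdot)$ may depend. We use the following notation.

- The bracket $[E]$ is 1 if $E$ holds and 0 otherwise.
- Given a child $i$ and a parent set $T\subseteq X\setminus\{i\}$, the records that share an instantiation of $T$ form a *cell*. A cell has *counts* $(a,b)$ if the child is 0 in $a$ of its records and 1 in the other $b$. It is *pure* if $ab=0$.
- The maximised log-likelihood of a cell is $\mathrm{ML}(a,b)=a\log\frac a{a+b}+b\log\frac b{a+b}\le0$, where terms with a zero count vanish.
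- The *gain* $G(i,T)=\mathrm{LBDeu}(i,T)-\mathrm{LBDeu}(i,\emptyset)$ is the log Bayes factor of $T$ against the empty set.

Let $t=|T|$, $\beta=\alpha2^{-t}$ and $\Gamma_\beta(x)=\Gamma(x+\beta)/\Gamma(\beta)$. Then $\mathrm{LBDeu}(i,T)$ is the sum over cells of
$$\varphi_t(a,b)=\log\frac{\Gamma_{\beta/2}(a)\,\Gamma_{\beta/2}(b)}{\Gamma_\beta(a+b)}=\log\int_0^1(1-\theta)^a\theta^b\,d\pi(\theta),\tag{1}$$
where $\pi$ is the $\mathrm{Beta}(\beta/2,\beta/2)$ distribution. These terms are the *local local* scores of [6].

We use Hoeffding's inequality [12]: a sum of $s$ independent bits deviates from its mean by at least $\sqrt{us}$ with probability at most $2e^{-2u}$.

## 3 Prescribing the Candidate Parent Sets

A parent set is unnecessary if one of its proper subsets scores at least as well [23]. The target of the first stage is therefore the following collection.

**Definition 1 (List [6]).** The *list* $\mathcal L_i$ of variable $i$ consists of the parent sets whose local score is strictly greater than that of each of their proper subsets.

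The basic pruning rules read as follows for binary data.

**Theorem 1 ([8]).** *Under BIC, every set in a list has $O(\log N)$ elements. Under BDeu, if $T\cup\{i\}$ has $f$ distinct instantiations in the data, then $\mathrm{LBDeu}(i,T')\le-f$ for every parent set $T'\supseteq T$.*

The first statement yields all BIC lists in time $n^{O(\log N)}$. The second is the bound $\mathrm{ub}_f$, which the bound $\mathrm{ub}_{g,h}$ of [6] improves. To reason about all possible bounds at once, we ask which scores and lists can occur at all.

Every integer-valued function $\sigma$ on the subsets of a finite set is a multilinear polynomial in the indicators $[x\notin S]$. That is, it has a unique expansion
$$\sigma(S)=\sum_A c_A\,[S\cap A=\emptyset]$$
with integer coefficients. We write $\|\sigma\|=\sum_A|c_A|$. This norm is subadditive and submultiplicative, with $\|[x\notin S]\|=1$ and $\|[x\in S]\|=2$.

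**Definition 2 (Specification).** A *specification* on a set $V$ of $m\ge2$ variables gives, for each $i\in V$, the non-zero coefficients of an integer-valued function $\sigma_i$ on the subsets of $V\setminus\{i\}$. Its *weight* is $W=m+\sum_i\|\sigma_i\|$. Its *prescribed lists* are
$$\mathcal S_i=\{S:\ \sigma_i(S)>0\text{ and }\sigma_i(S)>\sigma_i(S')\text{ for all }S'\subsetneq S\}.$$

No relation between the functions $\sigma_i$ is assumed. We shall add a few variables $Z$ and give each $i\in V$ a *key* $Z_i\subseteq Z$, so that the gain of $S\cup Z_i$ is nearly proportional to $\sigma_i(S)$. The difficulty is that all children share the same data. Records that help one child must not create a useful parent set for another, and there are exponentially many sets to rule out.

## 4 Exploiting Random Records

We start with four facts about a single cell. The first is the argument behind the bound $\mathrm{ub}_h$ of [6]. The second reflects the preference of BDeu for pure cells, studied by Suzuki [22].

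**Lemma 1.** *The following hold uniformly in $t\ge0$, with $\beta=\alpha2^{-t}$.*

*(a) $\varphi_t(a+a',b+b')\le\varphi_t(a,b)+\mathrm{ML}(a',b')$. In particular, adding records never increases a local score.*

*(b) $\varphi_t(1,0)=-1$, and $-1-k\beta\le\varphi_t(k,0)=\varphi_t(0,k)\le-1$ for $k\ge1$.*

*(c) If $s=a+b>0$ and $a,b\ge s/4$, then $\varphi_t(a,b)=\mathrm{ML}(a,b)-\frac12\log s-t+O(1)$.*

*(d) There is $\kappa<1$, depending only on $\alpha$, such that $\mathbb E\,2^{(\varphi_t(s-b,b)+s)/2}\le\kappa$ whenever $s\ge2$ and $b\sim\mathrm{Binomial}(s,1/2)$.*

*Proof.* For (a), bound the factor $(1-\theta)^{a'}\theta^{b'}$ in (1) by its maximum. For (b), write
$$\varphi_t(k,0)=-1-\sum_{l=1}^{k-1}\log\frac{l+\beta}{l+\beta/2},$$
and note that each summand lies in $[0,\beta]$.

For (c), Stirling's formula gives $\ln\Gamma(x+y)=(x+y-\frac12)\ln x-x+O(1)$ for $x\ge1$ and $0\le y\le\alpha$. Both $\ln a$ and $\ln b$ equal $\ln s+O(1)$, so
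$$\log\frac{\Gamma(a+\beta/2)\Gamma(b+\beta/2)}{\Gamma(s+\beta)}=\mathrm{ML}(a,b)-\tfrac12\log s+O(1).$$
The remaining factor in (1) is $\Gamma(\beta)/\Gamma(\beta/2)^2=\frac\beta4\,\Gamma(1+\beta)/\Gamma(1+\beta/2)^2$. Its logarithm is $-t+O(1)$.

For (d), let $q$ be the distribution on $\{0,1\}^s$ whose log-probabilities are given by (1). The expectation equals $\sum_y\sqrt{q(y)2^{-s}}$. Under $q$, the first two bits take each of the values 00 and 11 with probability $\frac14+x$, where $x=\frac1{4(\beta+1)}$. They take each of the other two values with probability $\frac14-x$. Cauchy–Schwarz over the remaining bits bounds the sum by $\sqrt{1/4+x}+\sqrt{1/4-x}$. This expression equals 1 at $x=0$ and is strictly decreasing, and $x\ge\frac1{4(\alpha+1)}$. ∎

For the rest of this section, let $U\ge n$ be a power of two that exceeds a sufficiently large constant, and let $1\le\tau\le U^{10}$ be an integer. Put
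$$M=U^{100},\qquad t_0=11\log U.$$
We make no attempt to optimise the exponents. Let $p=\frac12+\delta$, where $\delta M$ is an integer within 1 of $\sqrt{\tau M(\ln2)/2}$. Then
$$2\delta^2M/\ln2=\tau+O(1),\qquad\delta^2\le U^{-90}.\tag{2}$$

The *background* consists of $M$ records whose entries are independent $\mathrm{Bernoulli}(p)$ bits. The full dataset adds a *payload* of $P\le U^{10}$ records, so $N=M+P$. We say that a statement holds *with high probability* if it fails with probability $O(1/U)$. The events in this section depend only on the background, and their conclusions hold for all payloads at once.

Call $T$ *even* if each instantiation of $T$ occurs between $0.9M2^{-|T|}$ and $1.1M2^{-|T|}$ times in the background.

**Lemma 2.** *With high probability, every set of at most $t_0+1$ variables is even, and every $i\in X$ satisfies*
$$\mathrm{LBDeu}(i,\emptyset)=-N+\tau+O(U^{5.5}).$$

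*Proof.* An instantiation of $t\le t_0+1$ variables has probability between $(1-2\delta)^t2^{-t}$ and $(1+2\delta)^t2^{-t}$, which is within 5% of $2^{-t}$. By Hoeffding's inequality, its count deviates from the mean by $0.05M2^{-t}$ with probability $\exp(-\Omega(U^{78}))$. There are $2^{O(\log^2U)}$ such instantiations, so the first claim follows.

With high probability, every background column also has $pM+O(\sqrt{UM})$ ones. If column $i$ of the full dataset has $N/2+x$ ones, then $x=\delta M+O(\sqrt{UM})$. By Taylor expansion and (2),
$$\mathrm{ML}\left(\tfrac N2-x,\tfrac N2+x\right)=-N+\frac{2x^2}{N\ln2}+O\!\left(\frac{x^4}{N^3}\right)=-N+\tau+O(\sqrt{\tau U}+U).$$
Lemma 1(c) completes the proof. ∎

A parent set that separates all the records scores exactly $-N$. The slight bias thus gives the empty set an adjustable advantage $\tau$ over it. Next, we show that small parent sets cannot profit from the payload.

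**Lemma 3.** *With high probability, $G(i,T)\le-3|T|\log U$ for every child $i$ and parent set $T$ with $1\le|T|\le t_0$.*

*Proof.* Fix $i$ and $T$, and let $t=|T|$. For a cell containing $s'>0$ background records, let $ps'+\xi$ be the number of those records in which the child is 1. Given the background columns of $T$, the variables $\xi$ of different cells are independent. Hoeffding's inequality gives
$$\mathbb E\,e^{\xi^2/s'}\le1+\int_0^\infty e^u\,2e^{-2u}\,du=3.$$
By Markov's inequality, except with probability $U^{-3t}$,
$$\sum_{\text{cells}}\xi^2/s'\le2^t\ln3+3t\ln U\le2^t\left(\ln3+\tfrac32\ln U\right).\tag{3}$$
There are at most $U^{2t}$ pairs $(i,T)$ with $|T|=t$, so with high probability (3) holds for all pairs under consideration. Assume this and the event of Lemma 2.

Since $T\cup\{i\}$ is even, all $2^t$ cells have $s'\ge0.9M2^{-t}\ge0.9U^{89}$. Their counts $(a,b)$ in the full dataset, with $s=a+b$, satisfy the hypothesis of Lemma 1(c). Moreover, $|b-ps|\le|\xi|+U^{10}$, and hence $(b-ps)^2/s\le2\xi^2/s'+1$.

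Let $\Lambda$ be the log-likelihood of the full column $i$ under $\mathrm{Bernoulli}(p)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (3), we get
$$\sum_{\text{cells}}\mathrm{ML}(a,b)-\Lambda\le\sum_{\text{cells}}\frac{(b-ps)^2}{s\,p(1-p)\ln2}\le6\sum_{\text{cells}}\left(\frac{2\xi^2}{s'}+1\right)\le2^t(12.5\log U+O(1)).$$
By Lemma 1(c), each cell scores at least $44.5\log U-O(1)$ below its ML value. Therefore
$$\mathrm{LBDeu}(i,T)\le\Lambda-31\cdot2^t\log U\le\Lambda-62\,t\log U.$$
The ML value of the whole column is at least $\Lambda$, so Lemma 1(c) also gives $\mathrm{LBDeu}(i,\emptyset)\ge\Lambda-51\log U$. Subtracting proves the claim. ∎

For larger sets the cells may be tiny, and asymptotic expansions no longer apply. We use a Hellinger affinity argument of the kind familiar from minimum complexity estimation [1]. It shows that every large set forfeits essentially all of the advantage $\tau$.

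**Lemma 4.** *With high probability, for every child $i$ and parent set $T$ with $|T|>t_0$, the local score computed on the background alone is at most $-M+12U$.*

*Proof.* Fix $i$ and $T$, and call this score $B$. Let $E_T$ be the event that no background cell has more than $1.1U^{89}$ records. It depends only on the columns of $T$, and it holds if some subset of $T$ of size $t_0$ is even. Condition on columns of $T$ that satisfy $E_T$.

For a cell of size $s$ with counts $(a,b)$, put $Y=2^{(\varphi_{|T|}(a,b)+s)/4}$. If $s=1$, then $Y=1$. If $s\ge2$, let $\rho$ be the likelihood ratio of $s$ $\mathrm{Bernoulli}(p)$ bits to $s$ fair bits. Cauchy–Schwarz, Lemma 1(d) and (2) give
$$(\mathbb E_pY)^2=(\mathbb E_{1/2}\,\rho Y)^2\le\mathbb E_{1/2}\,\rho^2\cdot\mathbb E_{1/2}Y^2\le(1+4\delta^2)^s\kappa\le e^{4.4/U}\kappa\le1.$$
The cells are independent, so $\mathbb E\,2^{(B+M)/4}\le1$. Thus the probability that $E_T$ holds and $B>-M+12U$ is at most $2^{-3U}$. There are at most $4^U$ pairs $(i,T)$, and by Lemma 2 all the events $E_T$ hold with high probability. ∎

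## 5 Exploiting Repeated Records

We now build the payload for a given specification and a rational accuracy $0<\varepsilon<1$. Put $R=\lceil(m+1)/\varepsilon\rceil$ and define
$$g_i(S)=R\,\sigma_i(S)-|S|=\sum_{A\subseteq V\setminus\{i\}}c_{i,A}\,[S\cap A=\emptyset].$$
The term $-|S|$ breaks ties in favour of subsets. Let $U$ be the least power of two that is at least $U_0(RW+2m^2)$, where $U_0$ is a sufficiently large constant. Then $\sum_{i,A}|c_{i,A}|\le U$ and $U=O(W^2/\varepsilon)$. Put $\mu=U^6$.

The extra variables form two disjoint groups.

- The group $I$ has $300\log U$ variables and serves to separate records.
- The group $K$ has $2\lceil\log m\rceil$ variables. Each $i\in V$ receives its own subset $K_i\subseteq K$ of size $|K|/2$.

Set $Z=I\cup K$, $Z_i=I\cup K_i$ and $X=V\cup Z$. Since $m\le\sqrt U$, we have $n\le U$.

**Definition 3 (Twin).** A *twin* with difference $\Delta\subseteq X$ and multiplicity $k$ consists of $k$ copies of a base record and $k$ copies of the record obtained from it by flipping the variables in $\Delta$. A parent set $T$ *splits* the twin if $T\cap\Delta\ne\emptyset$.

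For example, take the records 000 and 011, each repeated $k$ times, so that $\Delta=\{2,3\}$. With parent set $\{2\}$, child 3 has two pure cells. With parent set $\{1\}$, it has one cell with counts $(k,k)$, which scores at most $-2k$. A child outside $\Delta$ has only pure cells, and benefits when the twin is not split.

The payload consists of the twins in Table 1. Their base records are uniformly random, independent of each other and of the background.

**Table 1.** The twins in the payload.

| Kind | Created for | Number | Difference | Multiplicity |
|---|---|---|---|---|
| reward | $c_{i,A}>0$ | $\mu c_{i,A}$ | $A\cup(K\setminus K_i)$ | $1$ |
| fine | $c_{i,A}<0$ | $1$ | $A\cup\{i\}\cup(K\setminus K_i)$ | $-\mu c_{i,A}/2$ |
| guard | $i\in V,\ z\in Z_i$ | $1$ | $\{i,z\}$ | $\mu U$ |
| guard | $z\in Z$ | $1$ | $\{z\}$ | $\mu U$ |

Let $P_1\le2\mu U$ be the number of records in reward twins. There are at most $U$ fines and $U^2$ guards, and $P\le3U^7+2U^9$. We draw the background with
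$$\tau=P-P_1+\mu.$$
Both $P$ and $\tau$ are at most $U^{10}$, so Section 4 applies. In particular, Lemma 2 gives
$$\mathrm{LBDeu}(i,\emptyset)=-M-P_1+\mu+O(U^{5.5})\qquad\text{for all }i\in X.\tag{4}$$

The guards dispose of the large parent sets that do not contain the child's key.

**Lemma 5.** *With high probability, $\mathrm{LBDeu}(i,T)\le-M-P_1+12U$ whenever $|T|>t_0$ and either $i\in Z$, or $i\in V$ and $Z_i\not\subseteq T$.*

*Proof.* In both cases, some guard has $i\in\Delta$ and is not split by $T$. Its records lie in one cell and add $(\mu U,\mu U)$ to the counts. Start from the background, whose score is bounded by Lemma 4. By Lemma 1(a), adding this guard lowers the score by at least $2\mu U\ge P_1$. Adding the remaining records cannot raise it. ∎

Once the key is present, the twins do not interact and we can evaluate the score directly.

**Lemma 6.** *With high probability, for all $i\in V$ and all parent sets $T\supseteq Z_i$,*
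$$\mathrm{LBDeu}(i,T)=-M-P_1+\mu\,g_i(T\cap V)\,[T\cap Z=Z_i]+O(U^2).$$

*Proof.* Two records that are not in the same twin are independent. They agree on $I$ with probability at most $(\frac12+2\delta^2)^{|I|}\le2M^{-3}$. With high probability, no such pair agrees on $I$.

Since $I\subseteq T$, each background record then forms its own cell, and the background contributes $-M$. Every other cell lies inside one twin. Also $\beta\le\alpha U^{-300}$, so by Lemma 1(b) we may count each pure cell as $-1$, at a total error of $O(1)$.

Every guard with $i\in\Delta$ is split, because $Z_i\subseteq T$. Hence all guard cells are pure, and they contribute $O(U^2)$.

Consider a reward or fine created for $c_{j,A}$. If it is not split, then $K_i\subseteq T\cap K\subseteq K_j$, which forces $j=i$ and $T\cap Z=Z_i$. It is therefore unsplit exactly when
$$j=i,\qquad T\cap Z=Z_i,\qquad T\cap A=\emptyset.\tag{5}$$

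A reward contributes $-2$ when split. Otherwise it forms one pure cell, as $i\notin\Delta$, and contributes $-1$. The rewards together contribute $-P_1$, plus $\mu c_{i,A}$ for each positive coefficient satisfying (5).

A fine contributes $-2$ when split. Otherwise it forms a cell with equal counts and size $-\mu c_{i,A}$, which contributes $\mu c_{i,A}+O(U)$ by Lemma 1(c). There are at most $U$ fines, so adding up the contributions gives the result. ∎

## 6 Combining the Records

Lemmas 3, 5 and 6 cover every non-empty parent set of every variable. Together they give the main result.

**Theorem 2 (Universality).** *Fix $\alpha>0$. Given a specification of weight $W$ on $V$ and $0<\varepsilon<1$, a randomised algorithm running in time $\mathrm{poly}(W/\varepsilon)$ outputs*

- *a binary dataset on $V\cup Z$ with $O((W/\varepsilon)^{200})$ records, where $|Z|=O(\log(W/\varepsilon))$;*
- *non-empty keys $Z_i\subseteq Z$ for $i\in V$, and a scale $\lambda\ge W/\varepsilon$.*

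*With probability at least $1-\varepsilon$, all of the following hold.*

*(i) For all $i\in V$ and $S\subseteq V\setminus\{i\}$,*
$$\left|\frac{G(i,S\cup Z_i)}{\lambda}-\sigma_i(S)\right|\le\varepsilon.$$

*(ii) The Bayes factors $2^{G(i,T)}$ of all other pairs $(i,T)$ with $T\ne\emptyset$ sum to at most $\varepsilon$.*

*(iii) The lists are $\mathcal L_z=\{\emptyset\}$ for $z\in Z$ and*
$$\mathcal L_i=\{\emptyset\}\cup\{S\cup Z_i:S\in\mathcal S_i\}\qquad\text{for }i\in V.$$
*Every unlisted parent set scores strictly less than one of its subsets.*

*Proof.* Take the dataset of Section 5 and $\lambda=\mu R$. The size and time bounds follow from $N\le2U^{100}$ and $U=O(W^2/\varepsilon)$. The events of Lemmas 2–6 fail with total probability $O(1/U)$, which is at most $\varepsilon$ because $U\ge U_0/\varepsilon$. Assume that they hold.

Subtracting (4) from the estimate of Lemma 6, and using $U^{5.5}=o(\mu)$, we obtain
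$$\left|\frac{G(i,S\cup Z_i)}\mu-\big(R\,\sigma_i(S)-|S|-1\big)\right|\le\frac14.\tag{6}$$
This gives (i), since $|S|+\frac54\le m+1\le\varepsilon R$.

For (ii), Lemma 3 bounds the contribution of the sets with $|T|\le t_0$ by $\sum_{t\ge1}U^{2t}U^{-3t}\le2/U$. Every remaining pair in (ii) falls under Lemma 5, or under Lemma 6 with $T\cap Z\ne Z_i$. By (4), its gain is at most $-\mu/2$. The sum is thus at most $2/U+4^U2^{-\mu/2}\le\varepsilon$.

For (iii), every set counted in (ii) scores strictly less than $\emptyset$. Such a set is unlisted and cannot dominate a set of positive gain. It remains to compare the sets $S\cup Z_i$ with $\emptyset$ and with each other.

As $R\ge m+1$, the integer $R\sigma_i(S)-|S|-1$ is at least 1 if $\sigma_i(S)>0$, and at most $-1$ otherwise. For $S'\subsetneq S$, the difference of the corresponding integers is
$$R\big(\sigma_i(S)-\sigma_i(S')\big)-|S\setminus S'|.$$
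This is at least 1 if $\sigma_i(S)>\sigma_i(S')$, and at most $-1$ otherwise. The errors in (6) change none of these signs. ∎

Logarithmically many extra variables are necessary. The score equivalence of BDeu [11] implies
$$G(i,T\cup\{j\})-G(i,T)=G(j,T\cup\{i\})-G(j,T).$$
Take $\sigma_i(S)=|\{j\in S:j<i\}|$, which has weight $O(m^2)$, and $\varepsilon<1/4$. Property (i) then forces the keys to be distinct, so $|Z|\ge\log m$.

Theorem 2 also applies to lists given in the usual input format of structure optimisation.

**Corollary 1.** *Suppose that each variable $i$ in a set $V_0$ may choose the empty parent set, with score 0, or one of some listed non-empty sets $Q$, with positive integer score $w_i(Q)$. Let $F$ be $|V_0|$ plus the sum of all these scores. In randomised time $\mathrm{poly}(F)$, one can build a binary dataset with $O(\log F)$ additional variables such that, with probability at least $2/3$:*

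- *the additional variables have the list $\{\emptyset\}$;*
- *deleting them maps the BDeu list of each $i\in V_0$ bijectively onto its given choices;*
- *every BDeu-optimal DAG restricts to an optimal DAG for the given scores.*

*Proof.* Add a set $H$ of $2\lceil\log F\rceil$ variables, with $\sigma_h=0$ for $h\in H$. Give each listed pair $(i,Q)$ its own subset $H_{i,Q}\subseteq H$ of size $|H|/2$, and define
$$\sigma_i(S)=\sum_Qw_i(Q)\,[S\cap H=H_{i,Q}]\,\big(1-|Q\setminus S|\big).$$
Each bracket has norm $2^{|H|/2}=O(F)$, so $W=O(F^3)$. The value $\sigma_i(S)$ is positive exactly when $S\cap H=H_{i,Q}$ and $Q\subseteq S$ for some listed $Q$, and it then equals $w_i(Q)$. Hence $\mathcal S_i$ consists of the sets $Q\cup H_{i,Q}$.

Apply Theorem 2 with $\varepsilon=1/(3|V_0|)$. The first two claims follow from (iii), which also shows that optimal DAGs use only listed sets. In such DAGs the additional variables have no parents, so they lie on no cycle. By (i), the total gain divided by $\lambda$ is within $1/3$ of the given integer score. This proves the last claim. ∎

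**Remark.** Theorem 2 also holds when $\beta$ in (1) is a constant independent of $t$, as in the K2 score [5]. Lemma 1(c) loses the term $-t$, which Section 4 never uses. A pure cell of size $k$ now scores $-1-O(\log k)$, and an unsplit reward gains $\omega=\log\frac{\beta+2}{\beta+1}$ in place of 1. Use $\lceil\mu c_{i,A}/\omega\rceil$ rewards, and guards of multiplicity $\lceil1/\omega\rceil\mu U$. The error in Lemma 6 becomes $O(U^2\log U)$, and the rest of the proof is unchanged.

## 7 Bounding the Power of Pruning

We use SETH [13] in its randomised form: there is no $\gamma>0$ such that, for every $k$, a bounded-error algorithm decides $k$-SAT on $\nu$ variables in time $O(2^{(1-\gamma)\nu})$. All algorithms below may be randomised with bounded error.

For every $\eta>0$, the sparsification lemma [14] rewrites a $k$-CNF formula as a disjunction of at most $2^{\eta\nu}$ $k$-CNF formulas with $O_{k,\eta}(\nu)$ clauses each, in time $2^{\eta\nu}\mathrm{poly}(\nu)$. Errors can be reduced by repetition. To refute SETH, it therefore suffices to solve these *sparse* formulas with a saving in the exponent that is independent of $k$ and $\eta$.

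Call a dataset *trivial* if every list is $\{\emptyset\}$ and the empty graph has posterior probability at least $0.99$ under the uniform prior on DAGs. Call it *structured* if some DAG has a Bayes factor of at least $2^n$ against the empty graph. Below, $C$ is a sufficiently large absolute constant.

**Theorem 3.** *Assume SETH, and fix $\alpha,\gamma>0$. No algorithm running in time $O(2^{(1-\gamma)n})$ distinguishes trivial from structured datasets with $n$ binary variables and at most $n^C$ records.*

*Proof.* Given a sparse formula on $\nu$ variables, let $V$ consist of these variables and a child $y$. Read a set $S\subseteq V\setminus\{y\}$ as the assignment that makes exactly its members true. Put $\sigma_i=-1$ for $i\ne y$ and
$$\sigma_y(S)=1-2\cdot\#\{\text{clauses falsified by }S\}.$$
The indicator that a given clause is falsified has norm at most $2^k$, so $W\le\nu^2$ for large $\nu$. Theorem 2 with $\varepsilon=10^{-3}$ gives a dataset with $n=\nu+O(\log\nu)$ and $N\le n^C$, and a scale $\lambda\ge1000m$.

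If $S$ satisfies the formula, then $G(y,S\cup Z_y)\ge(1-\varepsilon)\lambda\ge n$. The dataset is structured.

If the formula is unsatisfiable, every $\sigma_i$ is at most $-1$, so all lists are $\{\emptyset\}$. By (i) and (ii), the Bayes factors of all non-empty parent sets sum to at most $\varepsilon+m2^m2^{-(1-\varepsilon)\lambda}\le2\varepsilon$. The posterior probability of the empty graph is then at least
$$\prod_{i\in X}\Big(1+\sum_{T\ne\emptyset}2^{G(i,T)}\Big)^{-1}\ge e^{-2\varepsilon}>0.99.$$
The dataset is trivial.

A distinguishing algorithm would thus solve sparse formulas in time $2^{(1-\gamma)\nu}\mathrm{poly}(\nu)$, refuting SETH. ∎

This matches the running time of dynamic programming [20]. Under BIC, by contrast, Theorem 1 decides whether the empty graph is optimal on the same data in time $n^{O(\log n)}$.

**Corollary 2.** *Assume SETH and fix $\gamma>0$. No correct algorithm for computing the BDeu lists, or an optimal DAG, runs in time $O(2^{(1-\gamma)n})$ on all trivial datasets with $N\le n^C$. In particular, no search that prunes safely and spends time $2^{o(n)}$ per visited parent set visits only $O(2^{(1-\gamma)n})$ sets on all those datasets.*

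*Proof.* Run the algorithm until its time bound expires. Answer "trivial" if it has returned the empty graph, or the list $\{\emptyset\}$ for every variable. Answer "structured" otherwise. This contradicts Theorem 3. The second statement follows from the first with $\gamma/2$ in place of $\gamma$. ∎

On a trivial dataset, a perfectly tight upper bound would stop the search at the empty set. Under SETH, every efficiently computable bound still leaves $2^{(1-o(1))n}$ sets to visit on some of these datasets.

In practice, one often imposes an in-degree limit $d$ and examines about $\binom nd$ sets. This too is essentially optimal once $d$ exceeds the logarithmic range.

**Theorem 4.** *Assume SETH and fix $\gamma>0$. Let $d(n)\in\{1,\dots,n\}$ be computable in time $\mathrm{poly}(n)$, with $d(n+1)\le d(n)+1$, $d(n)/\log n\to\infty$ and $d(n)/n\to0$. Given $n$ and a binary dataset with at most $n$ variables and $n^C$ records, no algorithm decides in time $O\big(\binom n{d(n)}^{1-\gamma}\big)$ whether the empty graph is optimal among DAGs of in-degree at most $d(n)$.*

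*Proof.* We group variables as Pătraşcu and Williams do for dominating sets [18]. Choose $c$ so that Theorem 2, with $\varepsilon=10^{-3}$ and $W\le n^3$, gives $|Z|+1\le c\log n$. Put
$$q(n)=d(n)-\lceil c\log n\rceil,\qquad h(n)=\lfloor\log(n/d(n))\rfloor.$$
Given a sparse formula on a large number $\nu$ of variables, take the least $n$ with $q(n)h(n)\ge\nu$. Then $\nu\le n$. The function $x\log(en/x)$ increases on $[1,n]$, so the assumptions on $d$ give
$$\log\binom n{d(n)}\le\big(d(n-1)+1\big)\log\frac{en}{d(n-1)+1}=(1+o(1))\,q(n-1)h(n-1)\le(1+o(1))\nu.$$
Also $q(n-1)<\nu$, so $\log n=o(\nu)$.

Split the variables of the formula into $q=q(n)$ groups of size at most $h=h(n)$. Let $V$ contain a child $y$ and one variable for each assignment to each group. Put $\sigma_i=-1$ for $i\ne y$ and
$$\sigma_y(S)=1-2\cdot\#\{\text{pairs in }S\text{ from one group}\}-2\cdot\#\{\text{clauses satisfied by no member of }S\}.$$
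The weight is at most $n^3$ for large $\nu$. The dataset of Theorem 2 has at most $q2^h+(d(n)-q)\le n$ variables, and is built in time $\mathrm{poly}(n)=2^{o(\nu)}$.

Some $S$ has $\sigma_y(S)>0$ if and only if the formula is satisfiable, and every such $S$ has $|S\cup Z_y|\le d(n)$. Hence the empty graph is optimal under the limit exactly when the formula is unsatisfiable. The supposed algorithm would decide this in time $2^{(1-\gamma+o(1))\nu}$. ∎

The exponent $C$ is large because the background has to control every child. For a single child, nearly linearly many records suffice, and no randomness is needed.

**Theorem 5.** *Assume SETH and fix $\gamma>0$. No algorithm running in time $O(2^{(1-\gamma)n})$ finds a best BDeu parent set for a given child in datasets with $n$ binary variables and at most $n\log^2n$ records.*

*Proof.* We first convert a sparse formula into a hitting set instance, following Cygan et al. [7]. Split its variables into groups of at most $h$, where $h$ is a constant. Represent each group by a block of $\ell=h+O(\log h)$ elements, where $\ell$ is even and $\binom\ell{\ell/2}\ge2^h$. Fix a surjection from the half-size subsets of each block onto the assignments of its group. The family $\mathcal A$ contains:

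- every subset of a block of size $\ell/2+1$;
- for every clause, and every falsifying choice of half-size subsets in the blocks it mentions, the union of their complements within those blocks.

The first kind forces a hitting set to contain at least half of each block. The second ensures that a hitting set with exactly half of all elements exists if and only if the formula is satisfiable. The universe $E$ has $u=(\ell/h)\nu+O(1)$ elements, and $|\mathcal A|=O(u)$, with a constant depending on $h$, $k$ and $\eta$.

Take the variables $E\cup\{y\}\cup I$, where $|I|=6\lceil\log u\rceil$, and put $J=u+|\mathcal A|+|I|$. The dataset consists of $J$ twins:

- one with difference $\{x\}$ and multiplicity 1 for each $x\in E$;
- one with difference $A\cup\{y\}$ and multiplicity 1 for each $A\in\mathcal A$;
- one with difference $\{y,z\}$ and multiplicity $J+1$ for each $z\in I$.

For large $u$ we have $J\le u^2$. On $I$, each base record contains three copies of the binary index of its twin, and it is zero elsewhere. Records of different twins therefore differ on $I$. There are $O(u\log u)\le n\log^2n$ records.

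Consider child $y$ and a parent set $S\cup I$ with $S\subseteq E$. Here $\beta\le\alpha u^{-6}$, so counting pure cells as $-1$ causes a total error below $1/4$. If $S$ misses $r$ sets of $\mathcal A$, its score is within $1/4$ of
$$-2J+u-|S|+r\log\frac\beta{1+\beta},$$
and the logarithm is at most $-2$. If $r>0$, adding one element from each missed set strictly improves the score. Among hitting sets, smaller ones score higher, and all score more than $-2J-1$.

A parent set that omits some $z\in I$ scores at most $-2(J+1)$, by Lemma 1(a). So every best parent set is the union of $I$ and a minimum hitting set. Since $n=u+O(\log u)$, choosing $h$ with $(1-\gamma)\ell/h\le1-\gamma/2$ refutes SETH. ∎

Finally, consider *perfect pruning*: given a dataset, a child $i$ and a set $T$, decide whether $\mathcal L_i$ contains a superset of $T$. The search may discard $T$ and all its supersets exactly when the answer is no.

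**Theorem 6.** *Perfect pruning for BDeu is in $\Sigma_2^p$, and it is $\Sigma_2^p$-hard under bounded-error randomised polynomial-time reductions.*

*Proof.* The number $2^{\mathrm{LBDeu}(i,T)}$ is rational and computable in polynomial time. The problem asks whether some superset of $T$ beats all of its own proper subsets, so it is in $\Sigma_2^p$.

Deciding $\exists x\,\forall y\,\psi(x,y)$ for a 3-DNF formula $\psi$ is $\Sigma_2^p$-complete [21]. Let $V$ contain a pair $x_a,\bar x_a$ for each existential variable, the set $Y$ of universal variables, a variable $v$ and a child $i$. Let $e(S)$ count the pairs of which $S$ does not contain exactly one member. Let $r(S)$ count the terms of $\psi$ that hold under $x_a=[x_a\in S]$ and $y_b=[y_b\in S]$. Define
$$\sigma_i(S)=-3e(S)+[v\in S]\,\big(2-3|Y\setminus S|\big)+[v\notin S]\,\big(3-3r(S)\big),$$
and let all other functions be zero. The weight is polynomial in the size of $\psi$.

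A set containing $v$ has positive value exactly when it encodes an assignment $x$ and contains $Y$. Its value is then 2. A proper subset of it has value at least 2 exactly when it encodes the same $x$, omits $v$, and selects an assignment $y$ that falsifies $\psi$. Thus $\mathcal S_i$ has a member containing $v$ if and only if the quantified formula is true. Apply Theorem 2(iii) with $\varepsilon=1/3$, and take $T=\{v\}$. ∎

The decision version of BNSL with BDeu is in NP. Unless the polynomial hierarchy collapses, perfect pruning therefore cannot be done in polynomial time even with an oracle for optimal networks.

## 8 Conclusions

BDeu on binary data reproduces arbitrary local scores and their lists, at the cost of logarithmically many extra variables. Hardness constructions for freely chosen, polynomially bounded scores therefore transfer to BDeu whenever they tolerate these extra parentless variables. Under SETH, the gap between pruning for BIC and pruning for BDeu is inherent. With polynomially many records, the first stage of exact learning takes quasi-polynomial time for BIC and $2^{(1-o(1))n}$ time for BDeu in the worst case.

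This leaves intact the practical value of bounds such as those of [6], but it shows that any guarantee of exponential savings must rest on assumptions about the data. Two questions about the construction remain open. We do not know whether the background can be generated deterministically in polynomial time, or whether Theorem 3 holds with the nearly linear number of records achieved in Theorem 5.
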